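# ON THE CONVERGENCE RATE OF SPLITTING METHODS WITH PIECEWISE-LINEAR PENALTIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The bi-alternating direction method of multipliers (BiADMM) reaches the rate $\mathcal O(K^{-1})$ with a quadratic penalty on each of its $q$ coupling constraints. We ask what remains of this rate when each penalty is piecewise linear with $r$ breakpoints, so that linear subproblems stay linear. We consider two real-valued convex functions coupled by $x+z=0$, with primal and dual solutions in the unit ball. We give a variant of BiADMM that reaches accuracy $\epsilon$ with $\mathcal O(q^{1/(2r)}\epsilon^{-1}\log(q/\epsilon))$ such subproblems.

We also prove a lower bound for all randomized methods built on such subproblems. For fixed $r$ and $q=K^p$ with $p>6$, the worst-case error after $K$ subproblems is at least $\min\{K^{-1/2},(q/K^6)^{1/(2r)}K^{-1}\}$, up to logarithmic factors. This holds for functions that are Lipschitz around the solution, even if 99% of the constraints carry arbitrary convex penalties. In the same range of dimensions, $\Theta(\log q/\log\log q)$ breakpoints are necessary and sufficient for the rate $K^{-1}$ up to logarithmic factors.

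***Index Terms*—** Distributed optimization, bi-alternating direction method of multipliers, piecewise-linear penalty, oracle complexity

## 1. INTRODUCTION

Let $f,g:\mathbb R^q\to\mathbb R$ be convex, and consider the linearly coupled problem

$$\min_{x,z} f(x)+g(z)\quad\text{subject to}\quad x+z=0. \tag{1}$$

A splitting method solves (1) through subproblems that involve only one of the two functions. Classical decomposition attaches a price or a quota to each constraint, and cross decomposition [1] uses both devices. For Lipschitz functions, subgradient steps then give an error of $\mathcal O(K^{-1/2})$ after $K$ subproblems.

Quadratic penalties improve the rate to $\mathcal O(K^{-1})$. This was shown for ADMM by He and Yuan [2], and for BiADMM by Zhang, Heusdens and Kleijn [3]. BiADMM has two ingredients: the conjugates $f^*,g^*$, and a matched pair of quadratic penalties. The authors of [3] attribute its observed speed to the conjugates, and describe the matching of the penalties as an aid to the analysis. Sherson et al. [4] later identified its network version with Peaceman–Rachford splitting.

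A quadratic penalty turns a linear subproblem into a quadratic one, and piecewise-linear substitutes have a long history. They include boxes [5], stabilizing terms with three or five pieces [6, 7], and linearized proximal terms in progressive hedging [8]. Convergence of bundle methods with general stabilizing terms is studied in [9]. Lower complexity bounds are known for local oracles [10, 11], quadratic proximal oracles [12], Bregman gradient methods [13] and linear minimization oracles [14]. They do not tell us whether piecewise-linear penalties can retain the rate $\mathcal O(K^{-1})$, or how many pieces this would take.

In this work, we bound the best possible rate in terms of the number $r$ of breakpoints per constraint. We first construct a variant of BiADMM that loses a factor $q^{1/(2r)}$ and a logarithm (Theorem 1). Our main result is that no method avoids most of this loss in high dimension (Theorem 2). It covers adaptive and random choices of the penalties, all subgradient queries to $f,g,f^*,g^*$, and quadratic penalties on any fixed fraction of the constraints short of all of them. For Lipschitz problems with $q=K^p$, the exponent $1/2$ of the subgradient method cannot be improved when $r\le p-6$, and can be improved when $r>p$. The lower bound concerns penalties that are separable in the given coordinates. With randomly rotated coordinates, boxes suffice (Theorem 3).

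## 2. BIADMM WITH PIECEWISE-LINEAR PENALTIES

In this section, we specify the admissible subproblems. We then construct a penalty and the method that uses it.

### 2.1. Subproblems and error measure

All norms are Euclidean unless indicated otherwise. The first assumption below is made throughout. The second is used only where it is mentioned.

**Assumption 1.** *There are $x^*,\lambda^*$ of norm at most $1$ such that $\lambda^*\in\partial f(x^*)\cap\partial g(z^*)$, where $z^*=-x^*$.*

**Assumption 2.** *Both $f$ and $g$ are $6$-Lipschitz on the ball of radius $2$ about the origin.*

For $w=(x,z,\delta,\lambda)$ we use the error measure of [3, Theorem 2],

$$\Phi(w)=f(x)+g(z)+f^*(\lambda)+g^*(\delta)-\lambda^{*T}(x+z)-\lambda^Tx^*-\delta^Tz^*.$$

It is convex and nonnegative. If $\lambda\in\partial f(x)$ and $\delta\in\partial g(z)$, then

$$\Phi(w)=(x-x^*)^T(\lambda-\lambda^*)+(z-z^*)^T(\delta-\lambda^*), \tag{2}$$

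and both terms are nonnegative.

A *call* to $f$ specifies closed, proper and convex functions $\phi_1,\dots,\phi_q$ on $\mathbb R$. An oracle solves

$$\min_x\ f(x)+\phi(x),\qquad \phi(x)=\sum_{i=1}^q\phi_i(x_i). \tag{3}$$

It returns a minimizer $x$, the value $f(x)$, and a multiplier $\lambda\in\partial f(x)$ with $-\lambda\in\partial\phi(x)$. Calls to $g$ are defined in the same way. All subproblems that arise below are solvable. A method must work for every fixed rule by which the oracle chooses among solutions.

We say that $\phi_i$ has *order $r$* if the graph of $\partial\phi_i$ consists of at most $2r+1$ horizontal or vertical segments, possibly unbounded. Here $r\ge1$ is an integer. Equivalently, $\phi_i$ is piecewise linear with at most $r$ breakpoints, where an endpoint of its domain counts as one half. Prices, quotas, boxes and absolute values have order $1$. Quotas on all coordinates yield a subgradient of $f$, and prices on all coordinates yield a subgradient of $f^*$.

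For $0<\alpha\le1$, an *$(r,\alpha)$-method* accesses $f$ and $g$ only through calls in which at least $\alpha q$ of the penalties have order $r$. The remaining penalties are arbitrary. The method may be adaptive and randomized, and its other computations are unrestricted.

**Remark 1.** *Under Assumption 2, quotas alone give $\Phi=\mathcal O(K^{-1/2})$. Run $J$ projected subgradient steps for $f(x)+g(-x)$ on the unit ball, starting from $0$. By (2), $\Phi(w_k)=(x_k-x^*)^T(\lambda_k-\delta_k)$. The usual regret bound and convexity give $\Phi\le12/\sqrt J$ at the average.*

### 2.2. Constructing the penalty

Put $D=q^{1/(2r)}$ and

$$c_{-1}=c_0=0,\qquad c_j=D^{\,j-r-1/2}\quad(1\le j\le r),\qquad c_{r+1}=\infty .$$

We draw a staircase with segments $0,\dots,r$ in the first quadrant. On segment $j$, one coordinate equals $c_j$ and the other runs from $c_{j-1}$ to $c_{j+1}$. The orientations alternate, and segment $r$ is vertical. Together with its reflection through the origin, this is the graph of $\partial\varphi$ for an even function $\varphi$ of order $r$ with bounded domain. For $d>0$, let $\varphi_d(s)=d^2\varphi(s/d)$.

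**Lemma 1.** *If $b_i\in\partial\varphi_d(a_i)$ for all $i$, then $a^Tb\ge0$ and*

$$\|a\pm b\|^2\le 4D\,(d^2+a^Tb)^2/d^2 .$$

*Proof.* By scaling, take $d=1$. We claim that every point $(X,Y)$ of the staircase satisfies

$$\max\{X,Y\}^2\le D\big(1/q+XY+(XY)^2\big).$$

This is clear if the maximum is at most $c_1$, since $c_1^2=D/q$. On the part of segment $r$ where $Y\ge c_r$, we have $Y^2=D(XY)^2$. Everywhere else, $X$ and $Y$ are within a factor $D$ of each other. This proves the claim. Summing over the coordinates gives $\|a\pm b\|^2\le4D(1+a^Tb+(a^Tb)^2)$. □

### 2.3. Alternating optimization

With unit penalty parameter, the optimality conditions of BiADMM [3, (13)] read

$$x_k+\lambda_k=\delta_{k-1}-z_{k-1},\qquad \lambda_k\in\partial f(x_k), \tag{4a}$$

$$z_k+\delta_k=\lambda_k-x_k,\qquad \delta_k\in\partial g(z_k). \tag{4b}$$

We perform $J$ iterations from $z_0=\delta_0=0$. The inclusions will hold exactly and the equations approximately.

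Let $s$ be the right-hand side of (4a). Start with $y=0$ and $d=4$. An inner step solves

$$\min_x\ f(x)-(s-y)^Tx+\sum_i\varphi_d(x_i-y_i), \tag{5}$$

forms $a=x-y$ and $b=s-y-\lambda$ from the answer, and updates

$$y\leftarrow y+\frac{d^2}{4D(d^2+a^Tb)}(a+b),\qquad d\leftarrow d\sqrt{1-\tfrac1{4D}} . \tag{6}$$

After $\lceil8D\ln(128DJ)\rceil$ inner steps, we solve (5) once more with $d$ replaced by $4\sqrt D\,d$. That answer is $(x_k,\lambda_k)$. We treat (4b) in the same way.

The update (6) uses the separating-hyperplane idea of Solodov and Svaiter [15]. Shrinking the scale geometrically is familiar from proximity scaling [16] and local linear optimization [17].

## 3. CONVERGENCE ANALYSIS

The method of Section 2.3 uses only penalties of order $r$, and it has the following guarantee.

**Theorem 1.** *Under Assumption 1, the method makes at most $2J(8D\ln(128DJ)+2)$ calls, where $D=q^{1/(2r)}$. The average $\bar w$ of its $J$ iterates satisfies*

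$$\Phi(\bar w)\le 3/J,\qquad\|\bar x+\bar z\|\le3/J,\qquad\|\bar\lambda-\bar\delta\|\le3/J .$$

The proof rests on the accuracy of the inner loop.

**Lemma 2.** *Let $x^\dagger$ be the point with $s-x^\dagger\in\partial f(x^\dagger)$. If $\|x^\dagger\|\le4$, the inner loop returns a pair with $\|x+\lambda-s\|\le1/(2J)$.*

*Proof.* Put $e=x^\dagger-y$. We show that $\|e\|\le d$ is preserved. Optimality in (5) gives $b_i\in\partial\varphi_d(a_i)$. Monotonicity of $\partial f$ gives $(a-e)^T(e-b)\ge0$, that is,

$$(a+b)^Te\ge\|e\|^2+a^Tb. \tag{7}$$

Let $\gamma\le1/4$ be the step size in (6). By (7) and Lemma 1,

$$\begin{aligned}\|e-\gamma(a+b)\|^2&\le(1-2\gamma)\|e\|^2-2\gamma a^Tb+\gamma(d^2+a^Tb)\\&\le d^2-\gamma(d^2+a^Tb)=d^2\big(1-\tfrac1{4D}\big).\end{aligned}$$

At the end of the loop, therefore, $\|e\|\le d\le1/(32DJ)$.

The last call uses the scale $d'=4\sqrt D\,d$. There, (7) and Lemma 1 give $a^Tb\le(d'^2+a^Tb)/2$, so $a^Tb\le d'^2$. A second use of Lemma 1 yields

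$$\|x+\lambda-s\|=\|a-b\|\le4\sqrt D\,d'=16Dd\le1/(2J).\qquad\square$$

*Proof of Theorem 1.* Number the half-steps by $j=0,1,\dots$. Let $\Delta_j$ be the distance from the right-hand side of half-step $j$ to its value at the solution. That value is $\lambda^*+x^*$ in (4a) and $\lambda^*-x^*$ in (4b). Thus $\Delta_0\le2$. Let $\Phi_j\ge0$ be the term of (2) produced by half-step $j$.

Suppose $\Delta_j\le3$. Proximal maps are nonexpansive, so Lemma 2 applies. The identity $\|u-v\|^2=\|u+v\|^2-4u^Tv$ gives

$$\Delta_{j+1}^2+4\Phi_j\le\big(\Delta_j+\tfrac1{2J}\big)^2 .$$

By induction, $\Delta_j^2+4\sum_{i<j}\Phi_i\le(2+\frac j{2J})^2\le9$ for $j\le2J$. Convexity now gives $\Phi(\bar w)\le9/(4J)$.

Finally, $\|\delta_J-z_J\|\le5$. Averaging the approximate equations (4a) and (4b) bounds $\|(\bar x+\bar z)+(\bar\lambda-\bar\delta)\|$ by $11/(2J)$ and $\|(\bar x+\bar z)-(\bar\lambda-\bar\delta)\|$ by $1/(2J)$. The remaining claims follow. □

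## 4. A LOWER BOUND FOR ALL METHODS

In this section, we show that a power of $q$ in Theorem 1 is unavoidable. Given $K\ge2$, let $T$ be the least positive integer with $T\ge2\log_2(16(KT+2))$. Put

$$N=KT+2,\qquad n=\Big\lceil\frac{128(r+1)\ln(10N)}{\alpha}\Big\rceil,\qquad M=2N(r+1)n .$$

Then $M=\mathcal O(\alpha^{-1}r^2K\log^2K)$. We will also use $M\ge1024N$ and $M\ge16(r+1)/\alpha$.

**Theorem 2.** *Let $q\ge M^6$ be even. For every $(r,\alpha)$-method making at most $K$ calls, there are a problem satisfying Assumptions 1 and 2 and an oracle for it such that, with probability at least $4/5$, the output $w$ satisfies*

$$\Phi(w)\ \ge\ \frac1{48}\min\Big\{\frac1{\sqrt M},\ \frac{(q/M^6)^{1/(2r)}}{M}\Big\}. \tag{8}$$

*The same bound holds for the objective error $f(x)+g(-x)-f(x^*)-g(z^*)$. The function $g$ depends only on $q$.*

The hard function consists of $N$ hidden stages, each acting on the primal and dual variables at $r+1$ scales. A penalty of order $r$ cannot imitate a quadratic at all these scales. We show that, for this reason, the effect of one call dies out within $T$ stages.

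Chains with increasing offsets go back to Nemirovski and Yudin [10]. Their random concealment follows [12], and a term that masks distant queries is used in [18]. We couple a primal and a dual chain through a version of the classical game in which the larger number wins.

### 4.1. A game between two chains

For $u\in\mathbb R^t$, define

$$u_{[j]}=\min_{i\le j}u_i,\quad \mu(u)=\min\{0,u_{[t]}\},\quad S_0(u)=1,\quad S_j(u)=\min\{1,u_{[j]}-\mu(u)\}.$$

For $u,v\in\mathbb R^t$, let

$$\begin{aligned}H_t(u,v)={}&\sum_{j=1}^t\big(S_{j-1}(u)-S_j(u)\big)\frac{S_{j-1}(v)+S_j(v)}2\\&+\int_0^{S_t(u)}\min\{s,S_t(v)\}\,ds-\frac12-\mu(u)+\mu(v).\end{aligned} \tag{9}$$

For longer vectors, $H_t$ uses only their first $t$ entries.

**Lemma 3.** *Let $0<\theta<1$.*

*(a) $H_t(u,v)=-H_t(v,u)$. As a function of $v$, $H_t$ is concave, nondecreasing and $1$-Lipschitz in the maximum norm. Replacing an entry larger than $1$ by $1$ leaves it unchanged.*

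*(b) If $v_{[t]}\ge1$, then $H_t(u,v)\ge0$. If also $u_{[t]}\le1/2$, then $H_t(u,v)\ge1/8$.*

*(c) If $u_{[t]},v_{[t]}\ge\theta$ and $-\tau\in\partial_uH_t(u,v)$, then $0\le\tau_j\le S_{j-1}(v)-\theta$ for all $j$.*

*(d) Let $u,v\in\mathbb R^N$ satisfy $\min\{u_{[t]},v_{[t]}\}\le\theta$. Suppose $u_j\ge\min\{\theta,u_{[t]}\}$ and $v_j\ge\min\{\theta,v_{[t]}\}$ for all $j>t$. Then $H_N(u,v)=H_t(u,v)$.*

*Proof.* (a) In $H_t(u,v)+H_t(v,u)$, the sums telescope to $1-S_t(u)S_t(v)$ and the integrals add up to $S_t(u)S_t(v)$. This proves antisymmetry.

The weights $S_{j-1}(u)-S_j(u)$ and the length $S_t(u)$ are nonnegative and total $1$. Up to a term independent of $v$, the function $H_t$ is therefore an average of functions $S_j(v)+\mu(v)$ and $\min\{s,S_t(v)\}+\mu(v)$. Each is a minimum of constants and shifted coordinates of $v$, which gives the second claim. The replacement in the last claim changes neither $\mu$ nor any $S_j$.

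(b) Here $H_t(u,v)=\frac12(1-S_t(u))^2-\mu(u)$, and $S_t(u)\le\max\{u_{[t]},0\}$.

(c) Use (9) for $H_t(v,u)$, and note that $\mu$ vanishes near $u$. The summands that depend on $u_j$ have total weight at most $S_{j-1}(v)-S_t(v)$. The one-sided derivatives of the integral in $u_j$ are at most $\max\{S_t(v)-S_t(u),0\}\le S_t(v)-\theta$. Adding the two bounds proves the claim.

(d) By antisymmetry, assume $u_{[t]}\le\theta$. The added entries change neither $\mu(u)$ nor $\mu(v)$. Also $S_j(u)=S_t(u)\le\theta$ for $j\ge t$, so the added summands vanish. Either $S_N(v)=S_t(v)$, or both are at least $\theta$. In both cases the integral is unchanged. □

### 4.2. Constructing the hard problem

Let $\beta=\lfloor\min\{\sqrt M,(q/M^6)^{1/(2r)}\}\rfloor\ge1$, and set

$$\Lambda=\frac\beta3,\quad h=\frac1{\sqrt M},\quad\sigma=\frac1{4N},\quad R=\frac2{\sqrt\sigma}.$$

Note that $\Lambda h\le1$. For the scales $l=0,\dots,r$, put $h_l=h\beta^{-l}$ and $m_l=\beta^{2l}$.

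Group the coordinates into fixed pairs. Write $\xi=\xi^++\xi^-$, where $\xi^+$ has equal entries on each pair and $\xi^-$ has opposite entries. Let $\psi(s)=\frac12\max\{s-1,0\}^2$, so that $\psi^*(s)=s+s^2/2$ for $s\ge0$. Define

$$g(\xi)=\psi(\|\xi^+\|)+\psi^*(\|\xi^-\|),\qquad g^*(\eta)=\psi^*(\|\eta^+\|)+\psi(\|\eta^-\|).$$

Differentiating the two terms that contain $\psi$ shows that $\eta\in\partial g(\xi)$ implies

$$\eta^+=\nu_1\xi^+,\qquad\xi^-=\nu_2\eta^-,\qquad\|\xi-\eta\|\le\sqrt2, \tag{10}$$

for some $\nu_1,\nu_2\in[0,1)$.

A *slot* is a coordinate $i$ together with a sign $s\in\{\pm1\}$. For each stage $j=2,\dots,N$ and each scale $l$, draw a primal list and a dual list, each of $nm_l$ slots. The stages are drawn in order. Each slot is uniform among those whose pair has not yet been used. The total number of slots is at most

$$M\beta^{2r}\le q/M^5. \tag{11}$$

A primal slot $(i,s)$ *reads* $sx_i$ from a vector $x$. A dual slot reads $-s\eta_i$ from a vector $\eta$. Define

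$$u_1(x)=2-\frac{\|x\|}R,\qquad u_j(x)=j\sigma+\min_{0\le l\le r}\frac{\pi_{jl}(x)}{h_l}\quad(j\ge2),$$

where $\pi_{jl}(x)$ is the average of the $m_l$ smallest readings in the primal list $(j,l)$. Define $v_j(\eta)$ in the same way from the dual lists. All these functions are concave and $(1/h)$-Lipschitz. For $t\le N$, put

$$L_t(x,\eta)=\Lambda h^2H_t(u(x),v(\eta)),$$

$$\Psi_t(x,\eta)=x^T\eta-g^*(\eta)+L_t(x,\eta),\qquad f_t(x)=\max_\eta\Psi_t(x,\eta).$$

By Lemma 3(a), $L_t$ is convex in $x$, concave in $\eta$ and $1$-Lipschitz in each. Hence $f_t$ is real-valued and convex. The hard function is $f=f_N$.

**Lemma 4.** *The pair $(f,g)$ satisfies Assumptions 1 and 2. If $u_{[N]}(x)\le1/2$, then $\Phi(w)$ and the objective error at $x$ are at least $\beta/(24M)$.*

*Proof.* A maximizer $\eta$ in the definition of $f(x)$ satisfies $\|\eta-x\|\le1+\sqrt2$ by (10). On the ball of radius $2$, the Lipschitz constant of $f$ is thus at most $4+\sqrt2$. That of $g$ is at most $2+\sqrt2$.

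Choose $x^*=(x^*)^+$ so that each primal slot of scale $l$ reads $h_l$. Choose $\lambda^*=(\lambda^*)^-$ so that each dual slot of scale $l$ reads $h_l$. Both vectors are zero on all other pairs. Their squared norms are at most $2N(r+1)nh^2=1$, and all $u_j(x^*)$ and $v_j(\lambda^*)$ are at least $1$. Moreover,

$$g(\pm x^*)=g^*(\lambda^*)=\lambda^{*T}x^*=0 .$$

Lemma 3(a),(b) gives $L_N(x^*,\cdot)\le0$. Therefore $f(x^*)\le g(x^*)=0$, while

$$f(x)-\lambda^{*T}x\ge L_N(x,\lambda^*)\ge0,\qquad g(z)-\lambda^{*T}z\ge0 .$$

This proves Assumption 1, with $f(x^*)=g(z^*)=0$. We also have $f^*(\lambda)\ge\lambda^Tx^*$ and $g^*(\delta)\ge\delta^Tz^*$. Both errors are thus at least $L_N(x,\lambda^*)$, and Lemma 3(b) finishes the proof. □

We next fix an oracle for $f_t$. A closed proper convex–concave function has a saddle point if its convex sections share no direction of recession and the same holds for its concave sections [19, Theorem 37.6]. This applies to $\Psi_t+\phi$, because the linear term $x^T\eta$ is arbitrary and $g^*$ grows quadratically.

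The oracle selects the saddle point $(x,\eta)$ of least norm. It returns $x$, the value $f_t(x)=\Psi_t(x,\eta)$, and the least-norm $\lambda\in\partial_x\Psi_t(x,\eta)$ with $-\lambda\in\partial\phi(x)$. This is a valid answer to (3). By (10),

$$\|\lambda-x\|\le2+\sqrt2. \tag{12}$$

### 4.3. The effect of one call

Fix a call $\phi$, and let $\zeta=\sigma h_r/12$. A pair is *centered* if, for both of its coordinates, the graph of $\partial\phi_i$ meets $[-\zeta,\zeta]^2$. The *curve* of a slot $(i,s)$ is the graph of $\partial\phi_i$ multiplied by $s$.

For $a,b>\sigma/8$ and $0\le l\le r$, consider two conditions on a curve:

- $P_l(a,b)$: it contains a point $(X,Y)$ with $X\ge ah_l$ and $Y\le2\Lambda bh_l$.
- $Q_l(a,b)$: it contains a point $(X,Y)$ with $Y\ge bh_l$ and $X\le2\Lambda ah_l$.

**Lemma 5.** *Let coordinate $i$ belong to a centered pair, and let $\phi_i$ have order $r$. For some sign $s$, the curve of $(i,s)$ violates one of these $2(r+1)$ conditions.*

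*Proof.* Take a segment that meets $[-\zeta,\zeta]^2$. Choose $s$ so that at most $r$ segments follow it along the curve. Rescale $X$ by $1/a$ and $Y$ by $1/b$, and put $I_l=[h_l,2\Lambda h_l]$. These intervals, possibly empty, are disjoint because $2\Lambda<\beta$.

A horizontal or vertical segment meets at most one of the $r+1$ squares $I_l\times I_l$. Since $\zeta<\min\{a,b\}h_r$, the chosen segment and its predecessors meet none. Hence the curve misses some square $I_l\times I_l$.

Suppose that both $P_l$ and $Q_l$ hold. The point given by $P_l$ lies outside the square, so it has $X>Y$. Likewise, the point given by $Q_l$ has $Y>X$. The curve is connected and monotone, so it contains a point with $X=Y$ between these two. If the $P_l$-point comes first, this point has $X\in I_l$. Otherwise it has $Y\in I_l$. It therefore lies in the square, a contradiction. □

Now let $t<N$ and $\theta=(t+\frac12)\sigma$. Let $(x,\eta,\lambda)$ be selected by the oracle for $f_t$, and write $u,v\in\mathbb R^t$ for the first $t$ entries of $u(x),v(\eta)$. We say that the call *stops by stage $t$* if $\min\{u_{[t]},v_{[t]}\}<\theta$. If it does not, the numbers

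$$e_j=S_j(u)-\theta+\sigma/4,\qquad e'_j=S_j(v)-\theta+\sigma/4\qquad(j\le t)$$

lie in $[\sigma/4,1)$ and are nonincreasing in $j$.

**Lemma 6.** *Suppose the call does not stop by stage $t$, and let $2\le j\le t$. Among any $m_l$ slots of the primal list $(j,l)$ that lie on centered pairs, there is one whose curve contains a point with*

$$X\ge e_jh_l,\qquad Y\le\Lambda e'_{j-1}h_l .$$

*The same holds for the dual list, with $Y\ge e'_jh_l$ and $X\le\Lambda e_{j-1}h_l$.*

*Proof.* By the chain rule, the saddle-point conditions take the form

$$\lambda=\eta+\nu x-F,\qquad x=\xi+\nu'\eta+F',\qquad\eta\in\partial g(\xi). \tag{13}$$

The scalars $\nu,\nu'\ge0$ come from stage 1. That stage contributes to $\nu$ only when $\|x\|\ge R$, by Lemma 3(a). Thus $\nu\le\Lambda h^2/R^2$, and $\nu\Lambda\le\sigma/4$. The vectors $F$ and $F'$ are supported on the primal and dual slots, respectively.

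In the primal case, the given slots have average reading at least $(u_j-j\sigma)h_l\ge(e_j+\sigma/4)h_l$. Select a slot $(i,s)$ with at least this reading. In the dual case, select a slot reading at least $(e'_j+\sigma/4)h_l$. Multiply all entries on its pair by $s$, so that we may take $s=1$. Its curve then contains $(X,Y)=(x_i,-\lambda_i)$.

At a primal slot of list $(j,l)$, a supergradient of $u_j$ has an entry in $[0,h_l/h^2]$. Hence Lemma 3(c) gives $0\le F_i\le\Lambda(e'_{j-1}-\sigma/4)h_l$. The dual case is symmetric. As $\zeta\le\Lambda\sigma h_l/4$, we obtain, in the respective cases,

$$F_i+\zeta\le\Lambda e'_{j-1}h_l,\qquad F'_i+\zeta\le\Lambda e_{j-1}h_l. \tag{14}$$

We claim that

$$\xi_i\le\zeta\quad\text{or}\quad\eta_i\ge-\zeta. \tag{15}$$

Suppose not, and let $i'$ be the partner of $i$. By (10),

$$\eta_i+\eta_{i'}=\nu_1(\xi_i+\xi_{i'}),\qquad\xi_i-\xi_{i'}=\nu_2(\eta_i-\eta_{i'}).$$

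If $\eta_{i'}<\eta_i$, these give $\xi_i+\xi_{i'}\le\eta_i+\eta_{i'}$ and $\xi_i-\xi_{i'}\le\eta_i-\eta_{i'}$. Then $\xi_i\le\eta_i$, which is false. So $\eta_{i'}\ge\eta_i$. The second equation now gives $\xi_{i'}\ge\xi_i>\zeta$, and the first gives $\eta_{i'}\ge-\eta_i>\zeta$.

Coordinate $i'$ carries no slot, so (13) yields $x_{i'}>\zeta$ and $-\lambda_{i'}<-\zeta$. A monotone graph that meets $[-\zeta,\zeta]^2$ contains no such point. This proves (15).

In the primal case, $x_i>\zeta$ and $F'_i=0$. If $\eta_i<-\zeta$, then $\xi_i=x_i-\nu'\eta_i>\zeta$, contrary to (15). Hence $\eta_i\ge-\zeta$ and $Y\le F_i+\zeta$, and (14) gives the assertion.

In the dual case, $\eta_i<-\zeta$ and $F_i=0$. So $\xi_i\le\zeta$ by (15), and $X\le F'_i+\zeta\le\Lambda e_{j-1}h_l$. Finally,

$$Y=-\eta_i-\nu x_i\ge(e'_j+\sigma/4)h_l-\nu\Lambda h_l\ge e'_jh_l.\qquad\square$$

Lemmas 5 and 6 allow each new stage to halve a bound on either $e_j$ or $e'_j$.

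**Lemma 7.** *Let $T<t<N$. Fix the stages up to $t-T$ and a call with at least $\alpha q$ penalties of order $r$. With probability at least $1-T/(10N)$ over the next $T$ stages, the call stops by stage $t$.*

*Proof.* Suppose first that the graph of $\partial\phi$ has no point of squared norm at most $13R^2$. By (12) and $R\ge4$, the answer has $\|x\|>2R$. Then $u_1<0$, and the call stops.

Otherwise, the number of coordinates in pairs that are not centered is at most

$$26R^2/\zeta^2\le2^{20}N^3M\beta^{2r}\le M^4\beta^{2r}\le\alpha q/2 .$$

Lemma 5 thus applies to at least $\alpha q/2$ coordinates. For any $a,b>\sigma/8$, some single condition $P_l(a,b)$ or $Q_l(a,b)$ is therefore violated by at least $\alpha q/(4(r+1))$ slots, on distinct coordinates of centered pairs.

We assign conditions to the stages $j=t-T+1,t-T+2,\dots$, starting from $a=b=1/2$. Stage $j$ receives such a condition for the current $(a,b)$. We then halve $a$ if it is a $P$-condition, and halve $b$ otherwise. We finish when $\min\{a,b\}\le\sigma/8$. This takes at most $T$ stages, since $2^{-T}/4\le(\sigma/8)^2$. The assignment depends only on the call.

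If stage $j$ receives $P_l$, consider its primal list $(j,l)$. If it receives $Q_l$, consider its dual list. By (11), at least half of the violating slots remain available at every draw. Each draw hence gives one of them with conditional probability at least $\alpha/(16(r+1))$. Their number in the list dominates a binomial variable of mean at least $8m_l\ln(10N)$. By Chernoff's bound, it is smaller than $m_l$ with probability at most $1/(10N)$.

Suppose that none of these failures occurs and that the call does not stop. We show that $e_{j-1}<2a$ and $e'_{j-1}<2b$ hold whenever stage $j$ is reached. This is true at the start. If stage $j$ receives $P_l(a,b)$, Lemma 6 gives a violating slot whose curve has a point with $X\ge e_jh_l$ and $Y\le2\Lambda bh_l$. Thus $e_j<a$. If it receives $Q_l(a,b)$, we get $e'_j<b$ in the same way. The bounds are therefore preserved by the halving. At the end, one of $e_j,e'_j$ is smaller than $\sigma/4$, a contradiction. □

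### 4.4. Completing the argument

*Proof of Theorem 2.* Fix the random choices of the method. Calls to $g$ reveal nothing about the slots, so we may assume exactly $K$ calls to $f$. Put $t_k=1+kT$. Consider the *simulated run* in which call $k$ is answered by the oracle for $f_{t_k}$. On inconsistent histories, let the method make any admissible call or output.

In this run, call $k$ depends only on the stages up to $t_{k-1}$. By Lemma 7, every call $k$ stops by stage $t_k$, except with probability at most $1/10$.

Next, let $y$ be a vector determined by the stages up to $t$, and let $Z$ be the set of coordinates of later slots. Given the first $t$ stages, each coordinate lies in $Z$ with probability at most $2/M^5$, by (11). Markov's inequality gives

$$\|y_Z\|\le\frac{\sigma h}{8R}\|y\| \tag{16}$$

except with probability at most $128R^2/(\sigma^2h^2M^5)=2^{15}N^3/M^4$.

Apply this to the vectors $x,\eta$ of call $k$ with $t=t_k$, and to the output $x$ with $t=t_K=N-1$. There are $2K+1\le N$ such vectors, and $M\ge1024N$. So (16) holds for all of them except with probability less than $1/10$. From now on, assume that all these events occur.

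We show that the true oracle gives the simulated answers. Consider call $k$, with $t=t_k$ and $\theta=(t+\frac12)\sigma$. For $j>t$, (16) gives

$$|u_j(x)-j\sigma|\le\sigma\|x\|/(8R).$$

If $\|x\|\le3R$, then $u_j(x)>\theta$. If $\|x\|>3R$, then $u_j(x)>-\|x\|/(3R)>u_1(x)$. In both cases, $u_j(x)>\min\{\theta,u_{[t]}(x)\}$. The same argument applies to $v_j(\eta)$.

Since the call stops, all hypotheses of Lemma 3(d) hold strictly. Hence $\Psi_N=\Psi_t$ on a neighborhood of $(x,\eta)$. Local saddle points of a convex–concave function are global, and its saddle points form a convex set. It follows that $(x,\eta)$ is also the least-norm saddle point of $\Psi_N+\phi$. The returned value and multiplier agree as well. By induction, the true run equals the simulated run.

For the output, either $\|x\|>3R$ and $u_1(x)<0$, or (16) gives $u_N(x)\le N\sigma+3\sigma/8<1/2$. By Lemma 4, both errors are at least $\beta/(24M)$. This implies (8), since $\lfloor s\rfloor\ge s/2$ for $s\ge1$.

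We have proved (8) with probability at least $4/5$ over the slots, for every fixed choice of the method's randomness. By averaging, one choice of the slots gives (8) with probability at least $4/5$ over that randomness. □

## 5. APPLICATION TO LINEAR SUBPROBLEMS

If $f$ and $g$ are polyhedral, every call with piecewise-linear penalties is a linear program. In this section, we describe what the general bounds say about the choice of such penalties.

### 5.1. The number of breakpoints

Fix $\alpha\in(0,1]$ and $p>6$, and let $q$ be $K^p$ rounded to an even integer. Let $\epsilon_r(K)$ be the infimum of the bounds on $\Phi$ that an $(r,\alpha)$-method with $K$ calls can guarantee, with probability $1/2$, under Assumptions 1 and 2.

**Corollary 1.** *For fixed $r$, as $K\to\infty$,*

$$K^{-\max\{\frac12,\,1-\frac{p-6}{2r}\}-o(1)}\ \le\ \epsilon_r(K)\ \le\ K^{-\max\{\frac12,\,1-\frac p{2r}\}+o(1)} .$$

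*If $r$ may grow, then $\epsilon_r(K)\le K^{-1}(\log K)^{\mathcal O(1)}$ requires $r=\Omega(\log q/\log\log q)$, and it holds for $r=\lceil\ln q/\ln\ln q\rceil$.*

*Proof.* The upper bounds follow from Remark 1 and Theorem 1. For the last choice of $r$, we have $D\le\sqrt{\ln q}$. If $r\le\ln q$, then $M=K(\log K)^{\mathcal O(1)}$, so Theorem 2 applies for large $K$. It gives the displayed lower bound. It also shows that the stated rate forces $K^{(p-6)/(2r)}\le(\log K)^{\mathcal O(1)}$, which is the claimed condition on $r$. □

Boxes and absolute values have $r=1$, and the three- and five-piece shapes of [6, 7] have $r=2$ and $r=4$. For these orders, the factor $D$ in Theorem 1 is $q^{1/2}$, $q^{1/4}$ and $q^{1/8}$. Used in (3), they cannot improve the worst-case exponent of the subgradient method once $q$ reaches $K^7$, $K^8$ and $K^{10}$, respectively.

**Remark 2.** *Theorem 2 allows quadratic penalties on all but $\alpha q$ constraints, with the exceptions chosen anew in each call. Thus leaving one percent of the constraints with only prices or quotas already reduces the optimal exponent from $1$ to $1/2$ when $q\ge K^7$.*

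### 5.2. Rotated constraints

The lower bound exploits the fixed coordinates of (3). If dense constraints are acceptable, a random change of coordinates removes the obstruction.

**Theorem 3.** *Let Assumption 1 hold and $J\ge2$. Suppose each call may use a linear term and a box in a new, uniformly random orthonormal basis. Then $\mathcal O(J\log^2(qJ))$ calls give the three bounds of Theorem 1 with probability at least $1-1/J$.*

*Proof.* Let $\kappa=C\ln(qJ)$, where $C$ is a large constant. In (5), replace the penalty by the constraint $\|U(x-y)\|_\infty\le2d\sqrt{\kappa/q}$, where $U$ is a fresh random orthogonal matrix. We keep the notation of Lemma 2 and assume $\|e\|\le d$.

By concentration on the sphere, $\|Ue\|_\infty\le d\sqrt{\kappa/q}$ except with probability at most $2q\exp(-\kappa/2)$. Since $b$ is normal to the box at $a$, (7) then gives

$$a^Te\ge\|e\|^2+b^T(a-e)\ge\|e\|^2+d\sqrt{\kappa/q}\,\|Ub\|_1 .$$

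Also $\|a\|^2\le4\kappa d^2$. The updates $y\leftarrow y+a/(4\kappa)$ and $d^2\leftarrow d^2(1-\frac1{4\kappa})$ therefore preserve $\|e\|\le d$.

The same inequality gives $\|b\|\le2\sqrt q\,d$. Thus $\|x+\lambda-s\|\le2(\sqrt\kappa+\sqrt q)d$, which falls below $1/(2J)$ after $\mathcal O(\kappa\log(qJ))$ calls. A union bound over all calls and the proof of Theorem 1 complete the argument. □

## 6. CONCLUSION

We have studied how the rate of a splitting method depends on the shape of its coordinatewise penalties. With $r$ breakpoints per constraint, BiADMM can be carried out at an extra cost of $q^{1/(2r)}$ times a logarithm. For $q=K^p$ with $p>6$, no method based on these subproblems does better on Lipschitz problems than the better of this variant and the subgradient method, apart from a factor $K^{3/r}$ and factors polynomial in $r$ and $\log K$. In this regime, the rate $\mathcal O(K^{-1})$ requires penalties that resolve many scales on almost all constraints, and access to the conjugates does not replace them. Removing the factor $K^{3/r}$ and treating smaller dimensions remain open.
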